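\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{On the Largest Stability Region of Relay-Assisted Random Access with Many Small Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buffered slotted ALOHA sources with independent Bernoulli arrivals share a collision channel with erasures with any number of relays. The relays take over every source packet that they decode and the destination misses, and they use neither carrier sensing nor coding. We find in closed form the largest stability region over all source transmission probabilities and all relay scheduling and routing policies, in the limit where each source has a small load. It is attained by relays that transmit whenever they hold a packet, and a central controller that sees every queue cannot enlarge it. In the same limit, relays with fixed transmission probabilities below one are confined to the saturation throughput region, which can be smaller by a factor arbitrarily close to $e$.
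\end{abstract}

\section{Introduction}\label{sec:intro}

In network-level cooperation, a relay stores packets that the destination has missed and forwards them later~\cite{Sadek,Rong}. Under random access this help has a price, because the relay collides with the sources it serves. The net effect is measured by the stability region, the set of arrival rates that the queues can sustain.

This region is hard to find even without relays. For slotted ALOHA it is explicit for two users~\cite{TM,Rao}, and for more users it is described through stationary probabilities that are not known in general~\cite{Szpankowski}. Its union over the transmission probabilities has long been conjectured to equal the saturation throughput region, which is also the capacity region of the collision channel without feedback~\cite{MM}. Anantharam~\cite{Anantharam} proved this for a particular law of correlated arrivals. Bordenave, McDonald and Prouti\`ere~\cite{BMP} found the stability region in the limit of many users, for finitely many classes of users with transmission probabilities of order $1/N$.

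Pappas, Kountouris, Ephremides and Traganitis~\cite{PKET} added a relay to two bursty sources. They gave an inner bound, and an outer bound in which the relay has a channel of its own, and they proposed the case of $N$ sources for further work. Exact conditions are available for one source and one relay~\cite{Partial}, and for one or two relays with saturated sources~\cite{MPR,TwoRelays}. The throughput of multiple-relay ALOHA is studied in~\cite{Munari}.

We ask how much traffic $N$ bursty sources can send when $M$ relays help them in the best possible way. The relays must accept the source packets they decode, and they do not sense the channel or code. Their scheduling and routing are otherwise arbitrary. We obtain three results.
\begin{enumerate}
\item For all $N$ and $M$, relays that transmit with probability one act together as a single user. This gives an explicit inner bound.
\item No relay policy does better, up to an error that vanishes with the largest load of a single source. The error does not depend on $N$, on $M$ or on the transmission probabilities, and it depends on the links only through a logarithm.
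\item If the relays use fixed probabilities below one, then in the limit of small sources the network cannot exceed its saturation throughput.
\end{enumerate}
The first two results determine the largest stability region for a large population. The first and the third show that the conjectured equality between stable and saturation throughput fails for relay networks, and that the limiting stable throughput can jump when the relay probabilities reach one. On a long route within one collision domain, the fraction of useful slots jumps from at most about $1/e$ to nearly one.

The main difficulty is the second result. A controller could let the sources drain and send relay packets while few of them contend. Stochastic dominance~\cite{Rao} does not apply to such a policy, and the equilibrium analysis of~\cite{BMP} does not apply because the controlled system need not approach any equilibrium. We use instead a family of convex functions of the empirical distribution of the queue lengths. It was suggested by entropy inequalities for queues~\cite{PG} and by Kruzhkov's entropies for conservation laws~\cite{Kruzhkov}. Two other ingredients are old: transmission with probability one in multihop networks~\cite{Yemini,Takagi}, and the routing rule of Lott and Teneketzis~\cite{Lott}.

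Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the theorems. Sections~\ref{sec:inner}--\ref{sec:nonpersistent} prove them. Section~\ref{sec:numerical} evaluates the formulas, and Section~\ref{sec:conclusions} lists what remains open.

\section{System Model}\label{sec:model}

There are sources $S_1,\dots,S_N$, relays $R_1,\dots,R_M$ without traffic of their own, and a destination $D$. Time is slotted, buffers are infinite, and the network starts empty. At the end of each slot a packet arrives at $S_i$ with probability $\lambda_i>0$. Let $Q_i^t$ be the length of its queue at the start of slot $t$. If $Q_i^t>0$, then $S_i$ transmits with a fixed probability $q_i\in(0,1]$.

When two or more nodes transmit, nothing is decoded. When node $m$ transmits alone, each other node $m'$ among the relays and $D$ decodes the packet with probability $p_{mm'}$. We write $\mathcal D_m$ for the random set of decoders, and use the index $i$ for sources and $k$ for relays. Arrivals, coin tosses and link outcomes are all independent. Acknowledgements are immediate and reliable.

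A packet decoded by $D$ leaves the network. A source packet decoded only by relays leaves its source and passes to the relays. A lone transmission therefore removes a packet from $S_i$ with probability
\[
a_i=1-(1-p_{iD})\prod_{k}(1-p_{ik}).
\]
We assume that $a_i>0$ and that every relay has a path to $D$ along links of positive success probability.

A \emph{relay policy} decides at the start of each slot which relays transmit and which packets they send. At the end of the slot it decides which of the relays that hold or have just decoded a packet keep a copy, and at least one must do so until the packet is delivered. The policy may be centralized and randomized, and it may use the whole past, including all queue lengths. When it chooses the transmitters, it does not know the sources' coin tosses or the link outcomes of the current slot. The network of~\cite{PKET} is the case $N=2$, $M=1$, with a relay that transmits with a fixed probability.

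\begin{definition}
Let $X^t$ be the number of packets in the network at the start of slot $t$. The network is \emph{stable} if $\lim_{x\to\infty}\liminf_{t\to\infty}\Pr[X^t<x]=1$.
\end{definition}

This is the weak notion called substability in~\cite{Szpankowski,PKET}. The outer bounds assume nothing more, while the inner bound gives positive recurrence.

Let $d_k$ be the least expected number of lone transmissions needed to carry a single copy of a packet from $R_k$ to $D$. Put $d_D=0$ and $d(\mathcal D)=\min_{m\in\mathcal D}d_m$, with $d(\emptyset)=\infty$. The optimality equation $d_k=1+\E\min\{d_k,d(\mathcal D_k)\}$ can be written as
\begin{equation}\label{eq:bellman}
\E\,[d_k-d(\mathcal D_k)]^+=1 .
\end{equation}
\emph{Shortest routing}~\cite{Lott} keeps one copy of each packet, at the available node with the smallest $d$, and breaks ties in a fixed order. The relays are \emph{persistent} if they use shortest routing and each one transmits in every slot in which it holds a packet.

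A packet of $S_i$ needs on average $1/a_i$ lone transmissions by its source and, under shortest routing, $b_i=\E[d(\mathcal D_i)\mid \mathcal D_i\ne\emptyset]$ by relays. Define the loads
\[
u_i=\frac{\lambda_i}{a_i},\qquad U=\sum_i u_i,\qquad V=\sum_i\lambda_i b_i .
\]
In the notation of~\cite{PKET}, $V=\lambda_0/p_{03}$. The size of the largest source is measured by
\[
\varepsilon=\Big(\max_i u_i\Big)\Big(1+\log\frac1{a_{\min}}\Big),\qquad a_{\min}=\min_i a_i .
\]

\section{Main Results}\label{sec:main}

The results are expressed through the planar set
\begin{equation}\label{eq:region}
\mathcal C^\circ=\Big\{(U,V)\in\mathbb R_+^2:\ \frac UG+V<e^{-G}\ \text{ for some }G\in(0,1]\Big\}
\end{equation}
and its closure $\mathcal C$. Maximizing $e^{-G}-U/G$ shows that $\mathcal C$ is the region under the curve
\begin{equation}\label{eq:curve}
U=G^2e^{-G},\qquad V=(1-G)e^{-G},\qquad 0\le G\le1 .
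\end{equation}

\begin{theorem}[Inner bound]\label{thm:inner}
Suppose that for some $\tau>0$
\begin{equation}\label{eq:inner}
(1+\tau V)\prod_{i=1}^N(1+\tau u_i)<\tau .
\end{equation}
Then the network with persistent relays and $q_i=\tau u_i/(1+\tau u_i)$ is positive recurrent on the states reachable from the empty state, and hence stable. Condition~\eqref{eq:inner} holds whenever $(U,V)\in\mathcal C^\circ$.
\end{theorem}
\begin{proof} See Section~\ref{sec:inner}. \end{proof}

\begin{theorem}[Outer bound]\label{thm:outer}
There is an absolute constant $C$ with the following property. If the network is stable for some $q_1,\dots,q_N$ and some relay policy, then
\[
\big((U-\Delta)^+,(V-\Delta)^+\big)\in\mathcal C,\qquad\text{where }\Delta=C\varepsilon^{1/7}.
\]
\end{theorem}
\begin{proof} See Section~\ref{sec:outer}. \end{proof}

\begin{corollary}\label{cor}
For each $\gamma\in(0,1)$ there is an $\varepsilon_0>0$, depending only on $\gamma$, such that the following holds in every network with $\varepsilon\le\varepsilon_0$. If some source probabilities and relay policy stabilize the rates $(\lambda_i)$, then persistent relays and the probabilities of Theorem~\ref{thm:inner} stabilize the rates $((1-\gamma)\lambda_i)$.
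\end{corollary}
\begin{proof}
The set $\mathcal C^\circ$ is open in $\mathbb R_+^2$ and contains the compact set $(1-\gamma)\mathcal C$. By Theorem~\ref{thm:outer}, the point $(1-\gamma)(U,V)$ is within $2\Delta$ of that compact set, so it lies in $\mathcal C^\circ$ when $\varepsilon$ is small.
\end{proof}

For the last theorem, let $v_k=\sum_i\lambda_i b_{ik}$, where $b_{ik}$ is the mean number of lone transmissions that $R_k$ makes for a packet of $S_i$ under shortest routing. Thus $\sum_kv_k=V$.

\begin{theorem}[Non-persistent relays]\label{thm:non}
Fix $M\ge1$ relays and the links leaving them. Let them use shortest routing, and let each nonempty $R_k$ transmit independently with a fixed probability $\tilde q_k\in(0,1)$. Consider any sequence of source populations for which the network is stable, $\varepsilon\to0$, and $(U,v_1,\dots,v_M)\to(U^*,v_1^*,\dots,v_M^*)$. Then for some $\tau>0$
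\begin{equation}\label{eq:sat}
e^{\tau U^*}\prod_{k=1}^M(1+\tau v_k^*)\le\tau .
\end{equation}
\end{theorem}
\begin{proof} See Section~\ref{sec:nonpersistent}. \end{proof}

Condition~\eqref{eq:sat} describes the saturation throughput region. It says that the loads are carried when the sources make a Poisson number of attempts per slot, with mean $\tau U^*$, and $R_k$ attempts in every slot with probability $\tau v_k^*/(1+\tau v_k^*)$. Persistence replaces the product $\prod_k(1+\tau v_k)$ by $1+\tau\sum_kv_k$.

\section{Inner Bound for the Stability Region: Persistent Relays}\label{sec:inner}

While a persistent relay holds a packet, no source can transmit alone. The relays therefore hold at most one packet in total. Divide time into cycles, with a new cycle beginning in every slot that starts with all relays empty. A cycle consists of that slot and, if a packet passes to the relays, of the slots needed to deliver it.

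Put $\Pi=\prod_i(1+\tau u_i)=\prod_i(1-q_i)^{-1}$. Fix the source queues $Q$ at the start of a cycle, and let $\varphi=\prod_{i:Q_i>0}(1-q_i)\ge1/\Pi$. In the first slot, a nonempty $S_i$ loses a packet with probability
\[
a_i\,\frac{q_i}{1-q_i}\,\varphi=\tau\lambda_i\varphi .
\]
In each later slot of the cycle, the relay holding the packet transmits alone with conditional probability at least $1/\Pi$. By~\eqref{eq:bellman}, the value $d$ of the holder then falls in expectation by at least $1/\Pi$ per slot. Delivery from $R_k$ thus takes at most $\Pi d_k$ slots on average, whatever the source queues are. It follows that the cycle length $L$ has a geometric tail, uniformly in $Q$, and that
\[
\E L\le1+\sum_i\tau\lambda_i\varphi\,\Pi b_i\le\varphi\,\Pi\,(1+\tau V).
\]
By Wald's identity, $S_i$ receives $\lambda_i\E L$ packets on average during the cycle. If $Q_i>0$, the mean change of $Q_i$ is therefore at most
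\[
\lambda_i\varphi\,[\Pi(1+\tau V)-\tau],
\]
which by~\eqref{eq:inner} is bounded above by a negative constant. Every queue changes by at most $L$. Hence the mean change of $\sum_iQ_i^2$ over a cycle is at most $c_1-c_2\sum_iQ_i$, with constants $c_1,c_2>0$.

Condition~\eqref{eq:inner} gives $\lambda_i\le u_i<1$, and also $q_i<1$. So the empty state can be reached from every state, and it has a self-loop. By Foster's criterion the chain observed at the starts of cycles is positive recurrent. Since $\E L$ is bounded, so is the chain observed in every slot.

Finally, if $U/G+V<e^{-G}$, take $\tau=G/U$. Then $\Pi\le e^G$ and $(1+\tau V)e^G<\tau$. This proves Theorem~\ref{thm:inner}.

\emph{Inner bound discussion:} Take one source and two relays in a line, where each node reaches only the next one and does so without erasures. Then $u_1=\lambda_1$ and $V=2\lambda_1$, and the theorem gives stability for $\lambda_1<3-2\sqrt2\approx0.172$. The largest common throughput of three saturated nodes is $4/27\approx0.148$. Stable throughput thus exceeds saturation throughput already with three transmitters.

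\section{Outer Bound for the Stability Region: Arbitrary Relay Policies}\label{sec:outer}

Fix a stable network. In this section $C$ denotes an absolute constant that may change from line to line. For a process $Y^t$ with bounded means, put
\[
\av{Y}=\lim_n\frac1n\sum_{t<n}\E Y^t ,
\]
where the limit is taken along a fixed nonprincipal ultrafilter. This average always exists, and it is linear and monotone. Stability and the bound $X^n\le Nn$ give $\E X^n/n\to0$.

\subsection{Rate conservation and aggressive sources}

\begin{lemma}\label{lem:rate}
On average, $S_i$ transmits alone in a fraction $u_i$ of the slots, and some relay transmits alone in a fraction at least $V$. In particular, $u_i\le q_i$ and $U+V\le1$.
\end{lemma}
\begin{proof}
Since $\E Q_i^n/n\to0$, packets leave $S_i$ at rate $\lambda_i$. This gives the first claim.

Give each packet held by relays a value equal to the smallest $d_k$ among its holders, and let $W$ be the sum of the values. A lone transmission by $S_i$ raises $W$ by at least $a_ib_i$ in expectation. A lone transmission by $R_k$ of a packet of value $w\le d_k$ lowers $W$ by at most $[w-d(\mathcal D_k)]^+$, whose mean is at most one by~\eqref{eq:bellman}. Nothing else lowers $W$. Since $\E W^n/n\to0$, lone relay transmissions have frequency at least $\sum_iu_ia_ib_i=V$.
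\end{proof}

Put
\[
\delta=\varepsilon^{1/6},\qquad \ell=2+\log(1/\delta),\qquad \kappa_i=u_i/q_i\le1 .
\]
We may assume that $\delta\le1/2$, since otherwise Theorem~\ref{thm:outer} follows from $U+V\le1$. Call $S_i$ \emph{regular} if $\kappa_i\ge\delta$, and \emph{aggressive} otherwise. A regular source has $q_i\le\delta^5$. Let $U'$ be the total load of the regular sources.

\begin{lemma}\label{lem:aggr}
We have $\sum_{i\ \mathrm{regular}}q_i\le\ell$ and $U-U'\le\delta\ell$.
\end{lemma}
\begin{proof}
We first show that every nonempty set $A$ of sources contains an $i$ with
\begin{equation}\label{eq:set}
\kappa_i\le\prod_{j\in A\setminus\{i\}}(1-q_j).
\end{equation}
This is clear for $|A|=1$. Suppose that it fails for a set with $|A|\ge2$. Draw the coin and the set $\mathcal D_i$ of each source in every slot, whether or not they are used. Say that $i\in A$ has an opportunity in a slot if its coin is the only one in $A$ that says ``transmit'' and $\mathcal D_i\ne\emptyset$. For each $i\in A$, the number of arrivals minus the number of opportunities is a random walk with positive drift. So for some $m$, with positive probability, all these walks stay above $-m$ forever.

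With positive probability, in each of the first $m+1$ slots every source in $A$ receives a packet and its coin says ``transmit''. Each of these queues then holds $m+1$ packets. As long as all of them are nonempty, a departure requires an opportunity, whatever the relays do. So with positive probability they never empty and they tend to infinity. This contradicts stability and proves~\eqref{eq:set}.

Order the sources so that $\kappa_1\ge\kappa_2\ge\cdots$, and put $s_m=q_1+\dots+q_m$. Applying~\eqref{eq:set} to $\{1,\dots,m\}$ gives $\kappa_m\le e^{1-s_m}$. For the last regular source this is the first claim. For the second,
\[
U-U'=\sum_{m:\,\kappa_m<\delta}q_m\kappa_m\le\int_0^\infty\min\{\delta,e^{1-s}\}\,ds=\delta\ell . \qedhere
\]
\end{proof}

For the rest of this section, sums and products over sources run over the regular ones. We omit the time index and write
\[
B_i=\ind\{Q_i>0\},\qquad y_i=\frac{q_i}{1-q_i},\qquad \Gamma=\sum_iq_iB_i,\qquad \varphi=\prod_i(1-q_iB_i)\le e^{-\Gamma}.
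\]
Let $I$ be the conditional probability, given the past, that nobody transmits in the slot, and put $P=\av I$. Given the past, the coins of the regular sources are independent of the decisions of all other nodes. Hence a regular $S_i$ transmits alone with probability $y_iB_iI$, and some relay transmits alone with probability at most $\varphi-I$. Lemma~\ref{lem:rate} gives
\begin{equation}\label{eq:rates}
u_i=y_i\av{IB_i},\qquad V+P\le\av{e^{-\Gamma}} .
\end{equation}
It remains to bound $\av{e^{-\Gamma}}$. The first identity controls $\Gamma$ only under the weight $I$, and the policy has great freedom in choosing that weight.

\subsection{Classes of sources}

Partition $(0,\infty)$ into the intervals $[(1+\delta)^m,(1+\delta)^{m+1})$, $m\in\mathbb Z$. Put two regular sources in the same class if their values of $\lambda_i$ lie in one interval and their values of $\kappa_i$ lie in one interval. For a class $c$, let $\lambda_c$ and $\kappa_c\ge\delta$ be the smallest of these values, and define
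\[
U_c=\sum_{i\in c}u_i,\qquad \omega_i=\frac{u_i}{U_c},\qquad \omega_c=\max_{i\in c}\omega_i,\qquad \rho_c=\sum_{i\in c}\omega_iB_i,\qquad \theta_c=\frac{\rho_c}{\kappa_c}.
\]
Thus $\rho_c$ is the weighted fraction of nonempty queues in the class. From the definitions and from $\av{IB_i}=\kappa_i(1-q_i)$,
\begin{equation}\label{eq:class}
\sum_{i\in c}q_iB_i\le U_c\theta_c\le(1+\delta)\sum_{i\in c}q_iB_i,\qquad 1-\delta\le\av{I\theta_c}\le1+\delta .
\end{equation}

The values $\kappa_i\in[\delta,1]$ meet at most $C\ell/\delta$ intervals. With $u_{\max}=\max_iu_i$, we have $\lambda_i\le u_{\max}$ and $u_i\le\min\{u_{\max},\lambda_i/a_{\min}\}$. Summing over the intervals of $\lambda_i$ from the top gives
\[
\sum_cU_c\omega_c=\sum_c\max_{i\in c}u_i\le\frac{C\ell}{\delta}\,u_{\max}\sum_{m\ge0}\min\Big\{1,\frac{(1+\delta)^{1-m}}{a_{\min}}\Big\}\le\frac{C\ell\varepsilon}{\delta^2}=C\ell\delta^4 .
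\]
The error for class $c$ will be of order $\Delta_c=\delta+\omega_c/\delta^2$, and the last bound gives
\begin{equation}\label{eq:errors}
\sum_cU_c\Delta_c\le\delta U'+C\ell\delta^2 .
\end{equation}

\subsection{The level inequality}

Let $h(x)=\min\{1,x^+/\delta^2\}$, so that $h(r-\rho_c)$ is a smoothed indicator of $\{\rho_c<r\}$. Packets arrive at class $c$ at a constant rate and leave at about $I\theta_c$ times that rate. The next lemma says that, up to a small error, the class loses at least as many packets as it receives during the slots in which $\rho_c$ is below any given level.

\begin{lemma}\label{lem:level}
For every class $c$ and every $r\in(0,1)$,
\[
(1-r)\av{(1-I\theta_c)\,h(r-\rho_c)}\le C\Delta_c .
\]
\end{lemma}
\begin{proof}
Let $x_n=\sum_{i\in c}\omega_i\ind\{Q_i\ge n\}$. Then $x_0=1$, $x_1=\rho_c$, and $x_n=0$ for large $n$. Define a function of $x=(x_n)_{n\ge1}$ by
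\[
F(x)=\sum_{n\ge0}\chi(m_n),\qquad m_n=rx_n-x_{n+1},\qquad \chi(m)=\int_0^mh(s)\,ds .
\]
The function $\chi$ is convex and nonnegative, and
\begin{equation}\label{eq:chi}
m^+-\delta^2/2\le\chi(m)\le m\,h(m).
\end{equation}
Each partial derivative $\partial F/\partial x_n=rh(m_n)-h(m_{n-1})$ lies in $[-1,1]$. Since $h$ has Lipschitz constant $\delta^{-2}$,
\begin{equation}\label{eq:taylor}
F(x+\xi)\le F(x)+\nabla F(x)\cdot\xi+2\|\xi\|_1^2/\delta^2 .
\end{equation}

We compute two directional derivatives. The arrival direction is $\xi^{\mathrm a}_n=x_{n-1}-x_n$, $n\ge1$. It changes $m_0$ at rate $-(1-r)-m_0$, and $m_n$ at rate $m_{n-1}-m_n$ for $n\ge1$. By convexity, $h(m_n)(m_{n-1}-m_n)\le\chi(m_{n-1})-\chi(m_n)$. The sum telescopes, and~\eqref{eq:chi} gives
\begin{equation}\label{eq:arr}
\nabla F\cdot\xi^{\mathrm a}\le-(1-r+m_0)h(m_0)+\chi(m_0)\le-(1-r)h(m_0).
\end{equation}
The departure direction is $\xi^{\mathrm d}_n=x_{n+1}-x_n$, $n\ge1$. It changes $m_0$ at rate $(1-r)x_1+m_1$, and $m_n$ at rate $m_{n+1}-m_n$ for $n\ge1$. In the same way,
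\begin{equation}\label{eq:dep}
\nabla F\cdot\xi^{\mathrm d}\le[(1-r)x_1+m_1]h(m_0)-\chi(m_1)\le(1-r)x_1h(m_0)+\delta^2/2 .
\end{equation}

Now condition on the past and split the slot into a departure step and an arrival step. Source $i\in c$ loses a packet with probability
\[
a_iy_iB_iI=\frac{\lambda_iB_iI}{\kappa_i(1-q_i)}=(1+O(\delta))\,\frac{\lambda_cB_iI}{\kappa_c}.
\]
So the mean of the change $\xi$ in the departure step differs from $(\lambda_cI/\kappa_c)\,\xi^{\mathrm d}$ by at most $C\delta\lambda_cI\theta_c$ in the norm $\|\cdot\|_1$. At most one packet leaves, so $\E\|\xi\|_1^2\le C\omega_c\lambda_cI\theta_c$. By~\eqref{eq:taylor}, \eqref{eq:dep} and $\kappa_c\ge\delta$, the mean change of $F$ in this step is at most
\[
\lambda_c\big[(1-r)I\theta_c\,h(r-\rho_c)+\delta/2+C\Delta_cI\theta_c\big].
\]

In the arrival step, the mean of $\xi$ differs by at most $\delta\lambda_c$ from $\lambda_c\xi^{\mathrm a}$, evaluated after the departure step. Since the arrivals are independent and $\sum_i\lambda_i\le U\le1$,
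\[
\E\|\xi\|_1^2\le\sum_{i\in c}\omega_i^2\lambda_i+\Big(\sum_{i\in c}\omega_i\lambda_i\Big)^2\le4\omega_c\lambda_c .
\]
The departure step cannot raise $x_1$, so it cannot lower $h(m_0)$. By~\eqref{eq:taylor} and~\eqref{eq:arr}, the mean change of $F$ in the arrival step is at most
\[
\lambda_c\big[-(1-r)h(r-\rho_c)+C\Delta_c\big].
\]

The process $F$ is nonnegative and starts from a finite value, so its average change per slot is nonnegative. Adding the two bounds, averaging, and using $\av{I\theta_c}\le2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer}}

If $U'<\delta$, then $U\le2\delta\ell\le C\varepsilon^{1/7}$, and the theorem holds because $V\le1$. Assume that $U'\ge\delta$.

Fix a class, and put $K=U'/\kappa_c\le1/\delta$ and $g_c=K\rho_c=U'\theta_c$. For $\rho\in[0,1]$ we have $e^{-K\rho}=e^{-K}+\int_\rho^1Ke^{-Kr}dr$. We approximate this function by
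\[
\psi(\rho)=e^{-K}+\int_0^{1-\delta}Ke^{-Kr}h(r-\rho)\,dr .
\]
Since $Ke^{-Kr}\le1$ for $r\ge1/2$,
\[
0\le e^{-K\rho}-\psi(\rho)\le K\delta^2+\delta\le2\delta,\qquad \int_0^{1-\delta}\frac{Ke^{-Kr}}{1-r}\,dr\le\ell .
\]
Integrate Lemma~\ref{lem:level} against $Ke^{-Kr}/(1-r)$ over $(0,1-\delta)$. The integral commutes with the average, because its Riemann sums converge uniformly in the state. Using~\eqref{eq:class} for the constant term of $\psi$, we get $\av{(1-I\theta_c)\psi(\rho_c)}\le C\ell\Delta_c$. Therefore
\begin{equation}\label{eq:exp}
\av{e^{-g_c}}\le\frac1{U'}\av{Ig_ce^{-g_c}}+C\ell\Delta_c .
\end{equation}

The right side carries the weight $I$, under which we know the mean of $g_c$. Let $\eta(g)=ge^{-g}$ for $g\le1$ and $\eta(g)=1/e$ for $g\ge1$. This function is concave and nondecreasing, and $ge^{-g}\le\eta(g)\le g$. Put $z=U'/P$. By~\eqref{eq:rates} and Lemma~\ref{lem:aggr}, $0<U'\le P\sum_iy_i\le2\ell P$, so $0<z\le2\ell$. Jensen's inequality and~\eqref{eq:class} give
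\[
\av{Ig_ce^{-g_c}}\le P\,\eta\big(\av{Ig_c}/P\big)\le P\,\eta((1+\delta)z)\le(1+\delta)P\,\eta(z).
\]
Thus~\eqref{eq:exp} becomes $\av{e^{-g_c}}\le\eta(z)/z+C\ell\Delta_c$, with the same main term for all classes.

The weights $\alpha_c=U_c/U'$ sum to one, and $\sum_c\alpha_cg_c\le(1+\delta)\Gamma$ by~\eqref{eq:class}. By convexity of the exponential,
\[
e^{-\Gamma}\le e^{-(1+\delta)\Gamma}+\delta\le\sum_c\alpha_ce^{-g_c}+\delta .
\]
Also $\sum_c\alpha_c\Delta_c\le C\ell\delta$, by~\eqref{eq:errors} and $U'\ge\delta$. Substituting in~\eqref{eq:rates},
\[
V+\frac{U'}{z}\le\frac{\eta(z)}{z}+C\ell^2\delta .
\]
If $z\le1$, the main term on the right is $e^{-z}$. If $z>1$, multiply by $z\le2\ell$ and use $V\le zV$. In both cases $G=\min\{z,1\}$ satisfies
\[
\frac{U'}{G}+V\le e^{-G}+C\ell^3\delta .
\]
Lowering both $U'$ and $V$ by $C\ell^3\delta$, and truncating at zero, gives a point of $\mathcal C$. Since $U\le U'+\delta\ell$ and $\ell^3\delta\le C\varepsilon^{1/7}$, Theorem~\ref{thm:outer} follows.

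\section{Outer Bound for the Stability Region: Non-Persistent Relays}\label{sec:nonpersistent}

We now prove Theorem~\ref{thm:non}, keeping the notation of Section~\ref{sec:outer}. Limits and the deterministic terms $o(1)$ refer to the sequence of networks, along which $\delta\to0$ and $U'\to U^*$.

Put $\tilde y_k=\tilde q_k/(1-\tilde q_k)$. Let $\pi_{ik}$ be the probability that a lone transmission by $S_i$ leaves its packet at $R_k$. Let $H_{kk'}$ be the probability that a lone transmission by $R_k$ leaves its packet at $R_{k'}$, where $k'=k$ is allowed. The matrix $H$ has spectral radius less than one. With $\nu_k=\sum_{i=1}^Nu_i\pi_{ik}$, the row vector $v$ is the unique solution of $v=\nu+vH$. So $\nu\to\nu^*=v^*-v^*H$. If $U^*=0$, then $v^*=0$ and $\tau=1$ satisfies~\eqref{eq:sat}. Assume that $U^*>0$.

Since $I\le e^{-\Gamma}$, we have $U'\le2\av{I\Gamma}\le2sP+2se^{-s}$ for every $s\ge1$. So $P$ stays away from zero, and along a subsequence $P\to P^*>0$. By stability, the frequencies of lone transmissions by the relays solve the same linear equations as $v$. A nonempty $R_k$ transmits alone with probability $\tilde y_kI$, so
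\begin{equation}\label{eq:relayload}
v_k^*\le\tilde y_kP^* .
\end{equation}

Split $[0,1]^M$ into $\lfloor\delta^{-1/M}\rfloor^M$ equal cubes, and refine the classes according to the cube that contains $(\pi_{i1},\dots,\pi_{iM})$. The proofs of~\eqref{eq:class} and Lemma~\ref{lem:level} apply unchanged to the refined classes. Each old class has at most $1/\delta$ parts, so now $\sum_cU_c\Delta_c\le C\ell\delta\to0$.

Let $\Psi(\tau)$ be the left side of~\eqref{eq:sat}, and put $Y_\tau=\sum_cU_c(\tau-\theta_c)^+$. Say that $\tau\ge0$ is \emph{reached} if $\tau<1/P^*$ and $\av{IY_\tau}\to0$. The value $0$ is reached. We shall show:
\begin{equation}\label{eq:boot}
\text{if $\tau$ is reached, then every $\tau'\in[0,\Psi(\tau))$ is reached.}
\end{equation}
The supremum $\bar\tau$ of the reached values is at most $1/P^*$. By~\eqref{eq:boot} and continuity it satisfies $\Psi(\bar\tau)\le\bar\tau$, which proves the theorem. From here on, fix a reached value $\tau$.

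\subsection{The relays as a Jackson network}

Let $Z^t$ be the vector of relay queue lengths, and put $\Phi(Z)=\prod_k(1+\tilde y_k\ind\{Z_k>0\})$. Let $J_\mu$ be the generator of the Jackson network with service rates $\tilde y_k$, routing matrix $H$ and external arrival rates $\mu_k$. The probability of a lone transmission by any relay or regular source contains the same factor $I$, and aggressive sources can only add packets to the relays. Hence, for bounded increasing $f$,
\begin{equation}\label{eq:gen}
\E[f(Z^{t+1})-f(Z^t)\mid\text{past}]\ge I\,(J_{\hat\nu}f)(Z^t),\qquad \hat\nu_k=\sum_{i\ \mathrm{regular}}y_iB_i\pi_{ik}.
\end{equation}
Within a class the values $\pi_{ik}$ differ by $o(1)$, so~\eqref{eq:class} and Lemma~\ref{lem:aggr} give
\begin{equation}\label{eq:lower}
\hat\nu_k\ge\tau\nu_k^*-Y_\tau-o(1),\qquad \Gamma\ge\tau U^*-Y_\tau-o(1).
\end{equation}

Let $T_s$ be the semigroup of $J_{\tau\nu^*}$. It preserves increasing functions, because two copies of a Jackson network driven by the same clocks and routing choices remain ordered. By~\eqref{eq:relayload}, $\tau v_k^*<\tilde y_k$. Jackson's theorem~\cite{Jackson} then says that the network started empty converges to a law with independent queues, in which queue $k$ is nonempty with probability $\tau v_k^*/\tilde y_k$. So $T_s\Phi(0)\to\bar\Phi:=\prod_k(1+\tau v_k^*)$.

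Given $\gamma>0$, choose $s_0$ with $T_{s_0}\Phi(0)\ge\bar\Phi-\gamma$. The function $f=\int_0^{s_0}T_s\Phi\,ds$ is bounded and increasing, and it is the same for all networks of the sequence. It satisfies $J_{\tau\nu^*}f=T_{s_0}\Phi-\Phi\ge\bar\Phi-\gamma-\Phi$. By~\eqref{eq:lower},
\begin{equation}\label{eq:poisson}
J_{\hat\nu}f\ge\bar\Phi-\gamma-\Phi-M\|f\|_\infty Y_\tau-o(1).
\end{equation}

Let $w^t\in[0,1]$ be any function of the source queues with $\av{|w^{t+1}-w^t|}\to0$. Summation by parts gives $\av{w^t[f(Z^{t+1})-f(Z^t)]}\to0$. Multiply~\eqref{eq:gen} by $w^t$, average, and use~\eqref{eq:poisson} and $\av{IY_\tau}\to0$. Since $\gamma$ is arbitrary,
\[
\av{wI\Phi}\ge\bar\Phi\av{wI}-o(1).
\]
The relays are all silent with probability $1/\Phi$, so $I\le e^{-\Gamma}/\Phi$. With~\eqref{eq:lower} this gives $1\ge I\Phi\,e^{\tau U^*}(1-Y_\tau-o(1))$. Because $\Phi$ is bounded by a constant, we conclude that
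\begin{equation}\label{eq:slow}
\av w\ge\Psi(\tau)\av{wI}-o(1).
\end{equation}

\subsection{Raising the level}

Taking $w=1$ in~\eqref{eq:slow} gives $\Psi(\tau)\le1/P^*$. Let $0\le\tau'<\sigma<\Psi(\tau)$, and put $r_c=\sigma\kappa_c$. By~\eqref{eq:class}, $(1-\delta)\kappa_c\le\av{I\rho_c}\le P$. Since $\sigma P^*<1$, the levels $r_c$ are eventually bounded away from one, uniformly in $c$. Now take
\[
w=\sum_cU_c\,h(r_c-\rho_c).
\]
An arrival or departure at $S_i$ changes $w$ by at most $u_i/\delta^2\le\delta^4$, and such events have total rate at most two. So~\eqref{eq:slow} applies to $w$.

The term of class $c$ vanishes unless $\theta_c<\sigma$. Lemma~\ref{lem:level} and $\sum_cU_c\Delta_c\to0$ therefore give
\[
\av w\le\sigma\av{wI}+o(1).
\]
Comparing with~\eqref{eq:slow} shows that $\av{wI}\to0$. Finally, once $\delta\le\sigma-\tau'$, the inequality $\theta_c<\tau'$ implies $r_c-\rho_c\ge\delta^2$, and hence $h(r_c-\rho_c)=1$. Thus $Y_{\tau'}\le\tau'w$, and $\tau'$ is reached. This proves~\eqref{eq:boot} and Theorem~\ref{thm:non}.

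\emph{Outer bound discussion:} Informally, when the relays transmit with probability $1-\zeta$, a second packet joins the first with probability of order $\zeta$. Two relays may then collide for a time of order $1/\zeta$. The loss does not vanish as $\zeta\to0$, although it is absent at $\zeta=0$.

\section{Numerical Results}\label{sec:numerical}

Consider $N$ sources with equal rates and equal links, so that $a_i=a$ and the ratio $\beta=V/U$ is fixed. Their transmission probabilities may differ. In a stable network $\varepsilon=O(1/N)$. By Theorems~\ref{thm:inner} and~\ref{thm:outer} and by~\eqref{eq:curve}, the supremum of the stable total arrival rates converges, as $N\to\infty$, to
\begin{equation}\label{eq:sum}
\Lambda=aG^2e^{-G},\qquad G=\frac{2}{1+\sqrt{1+4\beta}} .
\end{equation}

With one relay, write $p_{SD}$, $p_{SR}$ and $p_{RD}$ for the link probabilities. Then $\beta=(a-p_{SD})/p_{RD}$, and the limit without the relay is $p_{SD}/e$. Table~\ref{tab:one} compares the two. Its first two rows use the links of the examples in~\cite{PKET}.

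\begin{table}[h]
\centering
\caption{Largest total stable rate as $N\to\infty$.}\label{tab:one}
\begin{tabular}{ccc|cc}
$p_{SD}$ & $p_{SR}$ & $p_{RD}$ & No relay & One relay, best policy\\ \hline
0.25 & 0.9 & 0.9 & 0.092 & 0.211\\
0.4 & 0.9 & 0.9 & 0.147 & 0.230\\
0.1 & 0.9 & 0.08 & 0.037 & 0.050
\end{tabular}
\end{table}

The total rate equals $p_{SD}U+p_{RD}V$. On the curve~\eqref{eq:curve} we have $eU+V\le1$, and $U+V>1/e$ when $V>0$. So, in the limit, a relay that carries traffic always helps if $p_{RD}\ge p_{SD}$, and never helps if $p_{RD}\le p_{SD}/e$. The last row shows that between these thresholds a relay can help even though its link to the destination is worse than that of the sources.

Next place $M$ relays in a line within one collision domain. The sources reach only $R_1$, each relay reaches only the next node, and these links have no erasures. Then $v_k=U$ and $\beta=M$. By Theorem~\ref{thm:non}, fixed relay probabilities below one allow a limiting total rate of at most $\max_{G>0}Ge^{-G}(1+G)^{-M}$. Table~\ref{tab:line} shows $M+1$ times this bound and $M+1$ times~\eqref{eq:sum}, which are the fractions of useful slots. Their ratio tends to $e$.

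\begin{table}[h]
\centering
\caption{Fraction of useful slots on a line of $M$ relays, as $N\to\infty$.}\label{tab:line}
\begin{tabular}{l|ccccc}
$M$ & 1 & 2 & 6 & 20 & $\to\infty$\\ \hline
Fixed $\tilde q_k<1$ (upper bound) & 0.412 & 0.411 & 0.392 & 0.376 & $1/e$\\
Persistent (optimal over all policies) & 0.412 & 0.455 & 0.557 & 0.688 & 1
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For many small Bernoulli sources on a collision channel with erasures, the largest stability region that relay scheduling and routing can offer is given by the curve~\eqref{eq:curve}. It depends on the network only through the two loads $U$ and $V$. Persistent relays attain it without any knowledge of other queues, while relays with fixed probabilities below one remain within the saturation region.

The outer bounds are asymptotic, so they do not close the gap in~\cite{PKET} for two sources, and we have not optimized the exponent $1/7$. Theorem~\ref{thm:non} does not cover relay probabilities that tend to one as the population grows. Relays that refuse source packets according to the state of the network, and channels with multi-packet reception, also lie outside these results.

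\end{document}
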